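# Generalized Canonical Correlation Analysis with Limited Memory: The Exact Cost of Subspace Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized canonical correlation analysis (GCCA) recovers the subspace shared by several views by intersecting their ranges. This paper determines how much reading of the data that computation takes. We consider random views of $I$ entities and arbitrary algorithms that access one view at a time, choose the views adaptively, and keep $B\le I^{2-\delta}$ bits between accesses. Every access order has an explicit *gain*, a weighted count of its subsequences. To first order in the exponent, accuracy $\varepsilon$ is attainable if and only if the gain exceeds $I^2/(B\varepsilon^2)$. For repeated passes, the best possible contraction of the squared error per pass is the extinction probability of a branching process. This process is critical exactly at the identifiability boundary of GCCA. A simple projection algorithm attains the bound for every order. We also obtain the exact pass complexity of a homogeneous Gaussian linear system.

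**Index Terms.** Generalized Canonical Correlation Analysis, Subspace Intersection, Projection Methods, Memory Lower Bounds, Radon Transform.

## 1 Introduction

Canonical correlation analysis and its multi-view generalization [1] extract what several feature representations of the same entities have in common. Sørensen, Kanatsoulis and Sidiropoulos [2] showed that, under a bilinear model, GCCA intersects the ranges of the views. They gave conditions under which this identifies the common subspace, and found that additional views relax the admissible individual rank by at most a factor of two.

The algorithm of [2] factorizes a matrix assembled from all the views. If their ranks are proportional to the number $I$ of entities, it holds on the order of $I^2$ numbers. Iterative methods [3], [4] keep far less, but return to the views many times. This raises three questions. First, how many accesses does the best low-memory algorithm need? Second, in which order should it read the views? Finally, how much computation do additional views save?

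Earlier work leaves these questions open. Convergence rates are known for particular projection methods [4]. The iteration lower bounds in [5]–[7] restrict the form of the updates or allow only matrix–vector queries.

The closest results restrict memory alone. Dagan, Kur and Shamir [8] proved that finding a null vector of $I-1$ Gaussian equations in one pass takes quadratic memory. For Gaussian regression with subquadratic memory, Sharan, Sidford and Valiant [9] proved that $\Omega(I\log\log(1/\varepsilon))$ equations are needed. A recent preprint [10] gives $\Omega(I\log(1/\varepsilon))$. These bounds concern equations that are seen once, and they do not identify the optimal rate.

This paper answers the three questions for random views, with exact leading constants, for algorithms that may reread the data. For example, suppose that view $n$ fills a fraction $\alpha_n$ of the space. Then the optimal number of passes with $B$ bits of memory is
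$$
(1+o(1))\,\frac{\ln\!\big(I^2/(B\varepsilon^2)\big)}{\ln(1/q)},\qquad\text{where}\quad q=\prod_{n=1}^N\big(\alpha_n+(1-\alpha_n)q\big),\quad 0<q<1 .
$$
The root $q$ exists exactly when the dimension count of [2] holds strictly. This is a special case of Theorem 4.1, which treats every access order, including orders chosen from the data.

Several ideas have precedents.

- Klartag and Regev [11] used the Radon transform to prove a communication lower bound.
- Geometric growth of information per query is the theme of [6].
- Posterior replicas are used for memory lower bounds in [12]. Conditioning on successive samples is familiar from correlation rounding [13].
- Our algorithm uses the centered, nonbacktracking updates of message passing [14], [15].

**Notation:** Matrices are set in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. The density of $N(0,s\mathbf I)$ is $\varphi_s$, and $\mathsf N_s\chi=\chi*\varphi_s$. The letter $z$ denotes a standard Gaussian vector. Constants $C$ do not depend on $I$ and may change from line to line.

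## 2 GCCA data model and access model

Following [2], the views are
$$
\mathbf X^{(n)}=[\mathbf M,\mathbf C^{(n)}]\,\mathbf S^{(n)\top},\qquad n\in\{1,\dots,N\}. \tag{1}
$$
We take $\mathbf M\in\mathbb R^{I\times R}$ and $\mathbf C^{(n)}\in\mathbb R^{I\times L_n}$ to have independent standard Gaussian entries. The unknown matrices $\mathbf S^{(n)}$ have full column rank. They are otherwise arbitrary and may depend on the other factors. A view can therefore be any spanning set of $V_n=\operatorname{range}(\mathbf X^{(n)})$, and we identify it with $V_n$. Put
$$
\alpha_n=\frac{L_n}{I-R},\qquad \kappa_n=\frac{1-\alpha_n}{\alpha_n}.
$$
Modulo $\operatorname{range}(\mathbf M)$, the views are independent, uniformly distributed subspaces. Hence $\bigcap_nV_n=\operatorname{range}(\mathbf M)$ almost surely if and only if
$$
\sum_{n=1}^N(1-\alpha_n)\ge1, \tag{2}
$$
which is the dimension count of [2].

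An *algorithm* has a state of $B$ bits, with a fixed initial value. At step $t=1,\dots,T$ it selects an index $n_t$ from its state. It then replaces the state by a function of that state and $V_{n_t}$. From the last state it outputs an $R$-dimensional subspace. All these maps are arbitrary measurable functions, which may depend on $t$ and on a random seed that is not charged to memory.

The *order* of a run is $\sigma=(n_1,\dots,n_T)$. The run *succeeds* if the orthogonal projectors onto the output and onto $\operatorname{range}(\mathbf M)$ differ by at most $\varepsilon$ in norm. This is the error measure of [2].

Throughout, $I\to\infty$, the number $N\ge2$ is fixed, and each $\alpha_n$ has a limit in $(0,1)$. For a fixed $\delta>0$ we assume
$$
R\,I^{1+\delta}\le B\le I^{2-\delta},\qquad \varepsilon\to0,\qquad \ln(1/\varepsilon)\le I^{o(1)}. \tag{3}
$$
Thus the memory can hold the answer but cannot hold a view. We write
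$$
\mathcal L=\ln\frac{I^2}{B\varepsilon^2},\qquad\text{so that}\quad \delta\ln I\le\mathcal L\le I^{o(1)}.
$$

## 3 A counting approach to access orders

Call a word in the letters $1,\dots,N$ *alternating* if no two neighboring letters are equal. Let $\mathcal W(\sigma)$ be the set of alternating words that occur as subsequences of $\sigma$, including the empty word. The *gain* of $\sigma$ is
$$
\Lambda(\sigma)=\sum_{\nu\in\mathcal W(\sigma)}\ \prod_i\kappa_{\nu_i}.
$$
For instance, $\Lambda(1,2,1)=1+\kappa_1+\kappa_2+2\kappa_1\kappa_2+\kappa_1^2\kappa_2$.

Let $\lambda_n$ be the contribution of the words that end in $n$, so that $\Lambda=1+\sum_n\lambda_n$. All $\lambda_n$ start at zero. Appending the letter $n$ to $\sigma$ changes only $\lambda_n$:
$$
\lambda_n\leftarrow\kappa_n\Big(1+\sum_{m\ne n}\lambda_m\Big). \tag{4}
$$
In particular, one access multiplies $\Lambda$ by a factor between $1$ and $1/\alpha_n$.

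For a concatenation of total length at most $T$,
$$
\frac{\Lambda(\sigma)\Lambda(\sigma')}{CT}\le\Lambda(\sigma\sigma')\le\Lambda(\sigma)\Lambda(\sigma'). \tag{5}
$$
The upper bound holds because every word of $\mathcal W(\sigma\sigma')$ splits into a word of $\mathcal W(\sigma)$ and a word of $\mathcal W(\sigma')$. For the lower bound, join two such words, merging the letters at the junction if they are equal. This changes the weight by a bounded factor, and each resulting word has at most $2T+1$ preimages.

## 4 Recovery condition for generalized CCA with limited memory

The gain decides whether the common subspace can be recovered.

**Theorem 4.1.** *Consider the model (1) under (3). Let $T=O(\mathcal L)$ and fix $\eta\in(0,1)$.*

*(a) Uniformly over all algorithms, the probability that the run succeeds and its order satisfies $\ln\Lambda(\sigma)\le(1-\eta)\mathcal L$ tends to zero.*

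*(b) With probability tending to one, the algorithm of Section 6 succeeds for every order $\sigma$ of length at most $T$ with $\ln\Lambda(\sigma)\ge(1+\eta)\mathcal L$.*

This section proves (a), and Section 6 proves (b). We measure how quickly the likelihood contributed by each view falls off around the true solution. At a fixed length scale, these quantities grow no faster than (4). When they become large, we pass to a finer scale, where they are small again.

### 4.1 Likelihoods

Fix the seed, reveal the first $R-1$ columns of $\mathbf M$, and pass to their orthogonal complement $\mathbb R^d$, where $d=I-R+1$. The last column becomes $x\sim N(0,\mathbf I_d)$. Given $x$, the views become independent uniform subspaces $V_n\ni x$ of dimension $L_n+1$. Let $\widehat U$ be the projection of the output onto $\mathbb R^d$. Success implies
$$
\operatorname{dist}(x,\widehat U)\le\varepsilon\|x\|,\qquad \dim\widehat U\le R=o(d). \tag{6}
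$$

The *transcript* $\pi$ at time $t$ is the list of states so far. It takes at most $e^{J}$ values, where $J=BT$. Let $f_n(V)$ be the indicator that all accesses to view $n$ recorded in $\pi$ are consistent with $V_n=V$. We suppress the dependence on $\pi$. Every input produces exactly one transcript, so $\sum_\pi\prod_nf_n(V_n)=1$ for all $V_1,\dots,V_N$.

Define
$$
g_n(x)=\mathbb E[f_n(V_n)\mid x],\qquad \bar g_{n,s}(y)=\mathbb E[g_n(x)\mid x+\sqrt s\,z=y],
$$
where $\pi$ is held fixed in both expectations. Then $\Pr(\pi\mid x)=\prod_ng_n(x)$.

Let $\mathcal G=\{(1+1/d)^{-i}:0\le i\le d^2\}$ be a grid of scales. Let $\hat g_n$ be the average of the functions $\mathsf N_{s-s'}g_n$ and $\mathsf N_{s-s'}\bar g_{n,s}$ over all pairs $s'<s$ in $\mathcal G$. There are at most $d^5$ such functions. Each of their values is an integral of $f_n$ against a probability measure that does not depend on $\pi$. Therefore
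$$
\sum_\pi\prod_n\phi_n=1 \tag{7}
$$
whenever each $\phi_n$ is one of $f_n$, $g_n$, $\hat g_n$, evaluated at an argument that does not depend on $\pi$.

Set
$$
w=\frac{2J}{\min_nL_n},\qquad \theta=d^{-\eta\delta/4}.
$$
By (3), $w\ge d^\delta$, and both $Tw$ and $\sqrt J$ are $o(\theta d)$.

An event is *negligible* if its probability decays faster than every power of $d$, uniformly in the algorithm and in all indices. A union over $t$, $n$ and $s\in\mathcal G$ of negligible events is negligible.

### 4.2 Flatness

For $u\ge0$, we say that view $n$ is *$(s,u)$-flat* if
$$
\Pr_z\big\{\hat g_n(x+\sqrt{s'}z)<e^{-u}g_n(x)\big\}\le e^{-2w}\qquad\text{for all } s'\in\mathcal G,\ s'\le s .
$$
This is a property of the pair $(x,\pi)$. It is preserved when $s$ decreases, when $u$ increases, and when another view is accessed. At time zero all views are $(1,0)$-flat.

We use Borell's reverse hypercontractive inequality [16] in the following form. If $z,z'$ are standard Gaussian vectors with correlation $\varrho\in[0,1)$, then
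$$
\Pr(z\in A,\ z'\in A')\ge\big(\Pr(z\in A)\Pr(z'\in A')\big)^{1/(1-\varrho)}. \tag{8}
$$

**Lemma 4.2.** *Let $s\in\mathcal G$, $\zeta\in(0,1)$ and $\phi\in\{g_n,\bar g_{n,s}\}$. If $\Pr_z\{\phi(x+\sqrt s z)\ge e^{-u}g_n(x)\}\ge e^{-2w}$, then view $n$ is $((1-\zeta)s,\ u+9w/\zeta)$-flat.*

*Proof.* Let $A$ be the set of $z$ in the hypothesis. For a grid point $s'\le(1-\zeta)s$, take $\varrho=\sqrt{s'/s}\le1-\zeta/2$. Then
$$
\hat g_n(x+\sqrt{s'}z')\ge d^{-5}e^{-u}g_n(x)\Pr(z\in A\mid z').
$$
Let $A'$ be the set of $z'$ for which the last probability is below $e^{-8w/\zeta}$. By (8), $\Pr(A)\Pr(A')\le e^{-4w}$, so $\Pr(A')\le e^{-2w}$. Finally, $5\ln d\le w$. ∎

### 4.3 One access

The exact constant comes from the Busemann–Straus–Grinberg inequality [17], in the functional form of [18, eq. (3.19)]. Give the sphere of $\mathbb R^D$ and the set of its $L$-dimensional subspaces their uniform probability measures. The inequality states that averaging a function over the unit sphere of each subspace is a contraction from $\mathrm L^{D/L}$ to $\mathrm L^{D}$.

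We need the dual statement. Let $f$ be an indicator function of $L$-dimensional subspaces, and let $G(v)$ be its average over the subspaces containing $v$. Then
$$
\|G\|_{D/(D-L)}\le(\mathbb Ef)^{1-1/D}. \tag{9}
$$

**Lemma 4.3.** *Outside a negligible event, the following holds for all times, all $n$, all $s\in\mathcal G$ and all $\zeta\in(0,1)$. If each view $m\neq n$ is $(s,u_m)$-flat, then view $n$ is*
$$
\Big((1-\zeta)s,\ \ \kappa_n\sum_{m\ne n}u_m+11w/\zeta\Big)\text{-flat}.
$$

*Proof.* Fix $t,n,s$ and drop the index $n$. Put $h=\prod_{m\ne n}g_m$, $\hat h=\prod_{m\ne n}\hat g_m$ and $c=d-1-L=\kappa L$. We may take $u_m=u_m(x,\pi)$ to be the smallest admissible value.

Let $y=x+\sqrt s z$, and draw view $n$ uniformly among the subspaces that contain both $x$ and $y$. By rotational symmetry about $x$, this leaves the law of $(x,\pi)$ unchanged. Let $G(x,y)$ be the average of $f$ over those subspaces, so that $\Pr(\pi\mid x,y)=G(x,y)h(x)$.

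Given $y$, the component of $x$ in $y^\perp$ has a uniform direction. Apply (9) in $y^\perp$, with $D=d-1$, and then repeat with $x$ and $y$ exchanged:
$$
\mathbb E[G^{1+1/\kappa}\mid y]\le g(y)^{1+1/\kappa-1/c},\qquad
\mathbb E[G^{1+1/\kappa}\mid x]\le g(x)^{1+1/\kappa-1/c}.
$$
A probability vector with at most $e^J$ entries satisfies $\sum_i p_i^{1-1/c}\le e^{J/c}$. Using this, (7), and $h,\hat h\le1$, we obtain under the joint law of $(x,y,\pi)$
$$
\begin{aligned}
\mathbb E\Big[\Big(\frac{G}{g(y)}\Big)^{1/\kappa}\frac{\hat h(y)}{h(x)}\Big]&\le\mathbb E_y\sum_\pi g(y)^{1-1/c}\,\hat h(y)\le e^{J/c},\\
\mathbb E\Big[\Big(\frac{G}{g(x)}\Big)^{1/\kappa}\Big]&\le\mathbb E_x\sum_\pi g(x)^{1-1/c}\,h(x)\le e^{J/c},\\
\mathbb E\Big[\frac{g(x)}{G}\Big]&\le1 .
\end{aligned}
$$
Since $J/c\le w/(2\kappa)$, Markov's inequality shows that, outside a negligible event,
$$
G\le e^wg(x),\qquad \ln\frac{g(x)}{g(y)}\le\kappa\ln\frac{h(x)}{\hat h(y)}+2w .
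$$

Given $(x,\pi)$, the vector $z$ has density $G/g(x)$ relative to the Gaussian law. By flatness, the event that $G\le e^wg(x)$ and $\hat g_m(y)<e^{-u_m}g_m(x)$ has probability at most $e^{-w}$. Hence, outside a negligible event,
$$
G\le e^wg(x)\qquad\text{and}\qquad g(y)\ge e^{-\kappa\sum_m u_m-2w}g(x).
$$
For all but a negligible set of pairs $(x,\pi)$, these two inequalities have conditional probability at least $1/2$. The set of $z$ satisfying them then has Gaussian measure at least $e^{-w}/2$. Lemma 4.2 completes the proof. ∎

### 4.4 Changing scale

Call $(x,\pi)$ *$s$-regular* if all views are $(s,d/N)$-flat.

For a given view $n$, put $K=L_n+1$. We may generate $x=\mathbf Fa$ and $V_n=\operatorname{range}(\mathbf F)$ from a standard Gaussian $\mathbf F\in\mathbb R^{d\times K}$ and an independent uniform unit vector $a\in\mathbb R^K$. Outside a negligible event, the singular values of $\mathbf F$ lie in $[\sqrt d/C,\,3\sqrt d]$.

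The next two lemmas are proved in the Appendix. The first says that a regular transcript does not locate $x$, even with the help of one entire view. The second says that regularity at one scale forces much better flatness at a finer scale.

**Lemma 4.4.** *There is a constant $\eta_0>0$ with the following property. Fix $t$, $n$ and $s\in\mathcal G$. Let $U\subset\mathbb R^K$ be a subspace of dimension at most $K/2$, computed from $(\mathbf F,\pi)$ and independent randomness. Then the event that $(x,\pi)$ is $s$-regular and $\operatorname{dist}(a,U)\le\eta_0\sqrt s$ is negligible.*

**Lemma 4.5.** *Outside a negligible event, at all times and for all $s\in\mathcal G$, $s$-regularity implies that every view is $(\theta s/C,\ C\theta d)$-flat.*

### 4.5 Proof of Theorem 4.1(a)

Discard the negligible events above. We divide the run into phases.

Suppose that a phase starts with all views $(s,v)$-flat, where $v\ge22Tw$. At each access, apply Lemma 4.3 with $\zeta=1/(2T)$ and round the new scale down to $\mathcal G$. Over the whole run, these steps reduce the scale by a factor of at most $3$.

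Let $\sigma'$ be the part of the order read so far in the phase. We claim that view $n$ is flat at the current scale with
$$
u_n=v\big(1+N\lambda_n(\sigma')\big)\le Nv\Lambda(\sigma').
$$
This follows by induction from (4), because
$$
\kappa_n\sum_{m\ne n}v(1+N\lambda_m)+22Tw\le Nv\,\kappa_n\Big(1+\sum_{m\ne n}\lambda_m\Big)+v .
$$

Continue the phase as long as $N^2v\Lambda(\sigma')\le d$. Regularity then holds throughout the phase. A phase that ends before time $T$ has gain at least $d/(Cv)$. At its end, apply Lemma 4.5 and start a new phase.

The first phase has $s=1$ and $v=22Tw=O(T^2B/d)$. Each later phase has $v=C\theta d$ and begins by multiplying the scale by at least $\theta/C$.

Let $r\le T$ be the number of applications of Lemma 4.5. The final pair is $s$-regular for some $s\ge(\theta/C)^r/3$. This bound is $e^{-o(d)}$, so the grid is never exhausted.

Apply Lemma 4.4 to $U=\mathbf F^{+}\widehat U$, where $\mathbf F^+$ is the pseudoinverse. By (6), success gives $\operatorname{dist}(a,U)\le C\varepsilon$. Outside a negligible event, it therefore gives $\varepsilon\ge\sqrt s/C$, that is,
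$$
2\ln(1/\varepsilon)\le r\ln(1/\theta)+O(r+1).
$$
In particular $r\ge1$, since $\varepsilon\to0$.

On the other hand, apply (5) to the $r$ completed phases. Since $\ln T=o(\ln d)$,
$$
\ln\Lambda(\sigma)\ge\ln(I^2/B)+(r-1)\ln(1/\theta)-o(r\ln d).
$$
Combining the last two inequalities yields $\ln\Lambda(\sigma)\ge(1-o(1))\mathcal L-\ln(1/\theta)$. As $\ln(1/\theta)\le\eta\mathcal L/4$, this exceeds $(1-\eta)\mathcal L$ for large $I$. ∎

The proof allows each step to depend on the whole transcript. Part (a) therefore also holds for distributed GCCA, in which the owners of the views broadcast $B$-bit messages one at a time.

## 5 Consequences and discussion

In this section the $\alpha_n$ denote their limits. This changes $\ln\Lambda$ by $o(T)$. "Optimal" refers to success with probability at least $1/2$.

Assume that (2) is strict. By convexity, there is a unique $q\in(0,1)$ with
$$
q=\prod_{n=1}^N\big(\alpha_n+(1-\alpha_n)q\big). \tag{10}
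$$
It is the extinction probability of the branching process whose offspring number is a sum of independent Bernoulli$(1-\alpha_n)$ variables. By (5) and subadditivity, the limit
$$
\rho=\lim_{t\to\infty}\max_{|\sigma|=t}\Lambda(\sigma)^{1/t}
$$
also exists.

**Corollary 5.1.** *Under (3), the following hold.*

1. *If the views are read in a fixed cyclic order, the optimal number of passes is $(1+o(1))\mathcal L/\ln(1/q)$.*
2. *If the algorithm chooses the views, the optimal number of accesses is $(1+o(1))\mathcal L/\ln\rho$. An order fixed in advance attains it.*
3. *If all $\alpha_n$ are equal, the cyclic order is optimal and $\rho=q^{-1/N}$.*

*Proof.* Put $\Sigma_N=1$ and $\Sigma_{n-1}=(\alpha_n+(1-\alpha_n)q)\Sigma_n$, so that $\Sigma_0=q$. Let $v_n=(1-\alpha_n)\Sigma_n$. Then $\Sigma_n-\Sigma_{n-1}=(1-q)v_n$, so $\sum_nv_n=1$ and $\Sigma_n=\sum_{m\le n}v_m+q\sum_{m>n}v_m$. It follows that
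$$
v_n=\kappa_n\Big(\sum_{m<n}v_m+q\sum_{m>n}v_m\Big).
$$
One pass of (4) is an affine map with a nonnegative linear part and a positive constant term. We have just shown that the linear part has the positive eigenvector $v$, with eigenvalue $1/q$. The gain of $j$ passes is therefore $\Theta(q^{-j})$, and in particular $\rho>1$. Claims 1 and 2 now follow from Theorem 4.1.

For claim 3, let $a_t$ be the value written by (4) at step $t$. The gain at that time is $a_t/(1-\alpha)$. Moreover, $a_t/\kappa-1$ is a sum of at most $N-1$ values written at distinct earlier steps. The cyclic order uses the latest ones, and its values are nondecreasing. By induction, it maximizes every $a_t$. ∎

**The value of more views.** In the balanced case, (10) gives $\rho=1/(\alpha+(1-\alpha)q)$. For $N=2$ and $\alpha<1/2$ this is $(1-\alpha)/\alpha$, and it increases to $1/\alpha$ as $N\to\infty$. Additional views thus reduce the number of accesses by a factor of up to
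$$
\frac{\ln(1/\alpha)}{\ln\big((1-\alpha)/\alpha\big)}.
$$
Unlike the factor of two for identifiability, this is unbounded as $\alpha\uparrow1/2$. The first synthetic scenario of [2] has $\alpha=1000/1950$. For this ratio, $q\approx0.264$ with three views and $q\approx0.020$ with six.

**Random orders.** Suppose that balanced views are drawn independently and uniformly. Averaging (4) gives $\mathbb E\Lambda=O\big(((N-1)/(N\alpha))^T\big)$. Write $N(1-\alpha)=1+\Delta$ and let $\Delta\downarrow0$. The exponent per access is then at most $(1+o(1))\Delta/(N-1)$. Expanding (10) gives $(2+o(1))\Delta/(N-1)$ for the cyclic order. Near the identifiability boundary, a random order is therefore asymptotically at least twice as slow, whatever algorithm is used.

**Linear systems.** A block of equations is also a view. This gives the following result.

**Corollary 5.2.** *Fix $\mu>1$ and let $q\in(0,1)$ solve $q=e^{-\mu(1-q)}$. Let $\mathbf A$ have $\lfloor\mu I\rfloor$ independent rows, each standard Gaussian on $\operatorname{range}(\mathbf M)^\perp$. An algorithm makes passes over the rows in a fixed order and keeps $B$ bits between rows. Under (3), the optimal number of passes for computing $\ker(\mathbf A)$ to accuracy $\varepsilon$ is $(1+o(1))\mathcal L/\ln(1/q)$.*

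*Proof.* Split the rows into $N>\mu$ consecutive blocks $\mathbf A_n$ of nearly equal size. Their kernels are views with $\alpha_n\to1-\mu/N$. Given its kernel, a block has a law that does not depend on $\mathbf M$. An access can therefore regenerate the block from the kernel and the seed, identically in every pass. Corollary 5.1 gives the lower bound with the root of $q=(1-\mu(1-q)/N)^N$. This root tends to the stated one as $N\to\infty$. The upper bound is proved at the end of Section 6. ∎

For $\mu=2$, the optimal factor per pass is $q\approx0.203$. Chebyshev iteration on $\mathbf A^\top\mathbf A$ gives $1/\mu=0.5$.

## 6 Algorithmic framework

The algorithm runs recursion (4) on matrices. Let $\mathbf P_n$ be the orthogonal projector onto $V_n$, and put
$$
\mathbf H_n=(\mathbf P_n-\alpha_n\mathbf I)/\alpha_n .
$$
Applying $\mathbf H_n$ requires one least-squares fit with view $n$. Fix a large constant $t_0$.

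**step 1:** Let $b=\lfloor B/(I\mathcal L^2)\rfloor$. Initialize $\mathbf Z=\mathbf Z_0$, the first $b$ columns of the $I\times I$ identity matrix.

**step 2:** Cut $\sigma$ into segments of length $t_0$, the last possibly shorter. For each segment $\sigma'$, set $\mathbf Z_1=\dots=\mathbf Z_N=\mathbf 0$. For the successive letters $n$ of $\sigma'$, update
$$
\mathbf Z_n\leftarrow\mathbf H_n\Big(\mathbf Z+\sum_{1\le m\le N,\ m\ne n}\mathbf Z_m\Big).
$$
At the end of the segment, set $\mathbf Z\leftarrow(\mathbf Z+\mathbf Z_1+\dots+\mathbf Z_N)/\Lambda(\sigma')$.

**step 3:** Output the span of the $R$ leading left singular vectors of $\mathbf Z$.

The analysis uses two known results.

*(i) Strong freeness.* Take independent real Wishart matrices, normalized by their dimension, whose aspect ratios have limits in $(0,1)$. The norm of any fixed polynomial in them converges in probability to its norm at free Marchenko–Pastur elements. This follows from the strong asymptotic freeness of GOE and deterministic matrices [19], on taking the Gaussian factors to be off-diagonal blocks of one GOE matrix.

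*(ii) Haagerup's inequality for free products* [20, Lemma 3.5]. Let $h_1,\dots,h_N$ be free, centered, self-adjoint elements of a $C^*$-algebra with a faithful trace. Write $\|\cdot\|_2$ for the $\mathrm L^2$ norm of the trace. Every linear combination $a$ of alternating words in the $h_n$ of length at most $t_0$ satisfies
$$
\|a\|\le(2t_0+1)^{3/2}\,\max_n\frac{\|h_n\|}{\|h_n\|_2}\,\|a\|_2 .
$$

*Proof of Theorem 4.1(b).* By the argument that gave (4), a segment $\sigma'$ multiplies $\mathbf Z$ by
$$
\mathbf Q_{\sigma'}=\frac1{\Lambda(\sigma')}\sum_{\nu\in\mathcal W(\sigma')}\mathbf H_{\nu_{|\nu|}}\cdots\mathbf H_{\nu_1}.
$$
On $\operatorname{range}(\mathbf M)$ we have $\mathbf H_n=\kappa_n\mathbf I$, so $\mathbf Q_{\sigma'}$ is the identity there.

The orthogonal complement is invariant. On it, $\mathbf P_n$ is the range projector of a Wishart matrix whose nonzero eigenvalues stay away from zero with high probability. By polynomial approximation, (i) applies to the $\mathbf H_n$. Their limits are free and centered, with variances $\kappa_n$.

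Distinct alternating words in these limits are orthogonal. The limit of $\mathbf Q_{\sigma'}$ therefore has $\mathrm L^2$ norm $\Lambda(\sigma')^{-1/2}$. There are finitely many possible segments. By (ii), with probability tending to one, all of them satisfy
$$
\big\|\mathbf Q_{\sigma'}|_{\operatorname{range}(\mathbf M)^\perp}\big\|\le Ct_0^{3/2}\Lambda(\sigma')^{-1/2},
$$
with $C$ independent of $t_0$. By (5), the product over all segments has norm on the complement at most
$$
(Ct_0^{3/2})^{T/t_0+1}\Lambda(\sigma)^{-1/2}\le e^{-(1/2+\eta/4)\mathcal L},
$$
provided $t_0$ is large enough.

Step 2 applies $O(T)$ linear maps of bounded norm. Rounding to $O(\mathcal L)$ bits per entry therefore suffices to keep the final rounding error below $e^{-\mathcal L}$. The memory used is $O(Ib\mathcal L)\le B$.

Writing $\mathbf P$ for the projector onto $\operatorname{range}(\mathbf M)$, we conclude that
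$$
\|\mathbf Z-\mathbf P\mathbf Z_0\|\le2e^{-\eta\mathcal L/4}\,\varepsilon\sqrt B/I .
$$
Since $b/R\to\infty$, the $R$th singular value of $\mathbf P\mathbf Z_0$ is at least $\frac12\sqrt{b/I}\ge\sqrt B/(3I\mathcal L)$ with probability tending to one. By Wedin's theorem [21], the output error is at most a constant times the ratio of these two bounds. That ratio is $o(\varepsilon)$. ∎

For the upper bound in Corollary 5.2, take $\kappa_n=\mu/N$ and $\mathbf H_n=\kappa_n\mathbf I-\mathbf A_n^\top\mathbf A_n/I$. This matrix can be applied row by row, using one more $I\times b$ accumulator. It equals $\kappa_n\mathbf I$ on $\operatorname{range}(\mathbf M)$, and its limit on the complement is centered with variance $\kappa_n$. The proof above thus applies with $1-\alpha_n=\mu/(N+\mu)$. As $N\to\infty$, the root of (10) again tends to the root of $q=e^{-\mu(1-q)}$.

## 7 Conclusion

A single quantity, the gain of the access order, determines what a low-memory GCCA algorithm can recover from random views. It yields the optimal rate per pass, the best order for balanced views, and the computational value of additional views. The results are asymptotic and concern noiseless views with Gaussian factors and $R=o(I)$. Noisy views, and common subspaces of dimension proportional to $I$, are not covered.

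## Appendix: Proofs of Lemmas 4.4 and 4.5

Fix $t,n,s$, drop the index $n$, and define $h,\hat h$ as in Lemma 4.3. Write $f(\mathbf F)=f(\operatorname{range}\mathbf F)$, so that $\Pr(\pi\mid\mathbf F,a)=f(\mathbf F)h(\mathbf Fa)$. Integrals over $a$ use the uniform probability measure.

### A. Proof of Lemma 4.4

Fix the auxiliary randomness, and let $y=x+\sqrt sz$ with $z$ independent of everything else. Outside a negligible event, $\|z\|\le2\sqrt d$, the singular values of $\mathbf F$ lie in $[\sqrt d/C,3\sqrt d]$, and regularity implies $h(x)\le e^d\hat h(y)$. The remaining probability is at most
$$
e^d(2\pi s)^{-d/2}\ \mathbb E_{\mathbf F}\int\sum_\pi f(\mathbf F)\hat h(y)\,\Pr_a\big\{\|y-\mathbf Fa\|\le2\sqrt{sd},\ \operatorname{dist}(a,U)\le\eta_0\sqrt s\big\}\,dy,
$$
where the expectation is restricted to such $\mathbf F$, and $\pi$ in the prefactor is the usual constant.

For fixed $(\mathbf F,y,\pi)$, the admissible vectors $a$ form a set of diameter at most $C\sqrt s$ within distance $\eta_0\sqrt s$ of $U$. This set is covered by $(C/\eta_0)^{K/2}$ balls of radius $2\eta_0\sqrt s$. Its spherical measure is thus at most $C^K\eta_0^{K/2-1}s^{(K-1)/2}$.

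After inserting this bound, the sum over $\pi$ equals one by (7). A $\sqrt s$-net of the sphere shows that the admissible $y$ lie in $(3/\sqrt s)^K$ balls of radius $5\sqrt{sd}$. Their total volume is at most $C^ds^{(d-K)/2}$.

The whole expression is therefore at most $C^d\eta_0^{K/2-1}s^{-1/2}$. Since $s\ge e^{-d}$ and $K\ge d/C$, this is at most $e^{-d}$ for a small enough constant $\eta_0$. ∎

### B. Proof of Lemma 4.5

Put $s_*=\eta_0^2\theta s$, $k=\lceil\sqrt J\rceil$ and $u=C_1\theta d$, with $C_1$ a large constant. We may assume $s_*\ge\min\mathcal G$, since otherwise flatness at scale $s_*/2$ is vacuous.

Call $(x,\pi)$ *bad* if it is $s$-regular and
$$
\Pr_z\big\{\bar g_{s'}(x+\sqrt{s'}z)\ge e^{-u}g(x)\big\}<e^{-2w}\qquad\text{for all }s'\in\mathcal G,\ s'\ge s_*. \tag{11}
$$
If a regular pair is not bad, Lemma 4.2 shows that view $n$ is $(s_*/2,\ u+18w)$-flat. It suffices to prove that the bad event is negligible.

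**Replicas.** Let $h'=h\,\mathbf 1_{\rm bad}$ and $H(\mathbf F)=\int h'(\mathbf Fa)\,da\le1$. Let $\gamma$ be the density of $\mathbf F$. Define a measure $\mathbb Q$ on $(\pi,\mathbf F,a_1,\dots,a_k)$ by the density
$$
\gamma(\mathbf F)f(\mathbf F)H(\mathbf F)^{1-k}\prod_{j=1}^kh'(x_j),\qquad x_j=\mathbf Fa_j,
$$
taken to be zero where $H=0$.

Each triple $(\pi,\mathbf F,a_j)$ has the true law restricted to the bad event. Given $(\pi,\mathbf F)$, the $a_j$ are independent. The total mass of $\mathbb Q$ is $\Pr(\text{bad})$. We will cover the whole space by sets of negligible mass.

Let $\ell$ be the integer with $e^{-\ell-1}<H(\mathbf F)\le e^{-\ell}$. The set where $\ell>2J$ has mass at most $e^{-J}$, and we discard it. For each remaining pair $(\pi,\ell)$, put
$$
\psi(\mathbf F)=\gamma(\mathbf F)f(\mathbf F)\,\mathbf 1\{e^{-\ell-1}<H(\mathbf F)\le e^{-\ell}\}.
$$
Let $p$ be the density of $\mathbf Fa$ under the measure $\psi\,d\mathbf F$. It does not depend on the unit vector $a$, because $\psi$ is invariant under right multiplication by orthogonal matrices. We have
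$$
p\le g\varphi_1,\qquad \mathsf N_{s'}p\le\bar g_{s'}\varphi_{1+s'},\qquad \sum_{\pi,\ell}\int ph'\le1. \tag{12}
$$

**Noise.** Apply Gram–Schmidt to $a_1,\dots,a_k$, and complete the result to an orthonormal basis $e_1,\dots,e_K$. Extend $\mathbb Q$ by independent standard Gaussian vectors $z_1,\dots,z_K\in\mathbb R^d$. For $0\le j\le k$, set
$$
\mathbf F_j=\mathbf F+\sqrt\theta\sum_{i>j}z_ie_i^\top .
$$
The law of the added noise depends only on $a_1,\dots,a_j$. Let $\psi_j$ and $\gamma_j$ be the convolutions of $\psi$ and $\gamma$ with this law, and put $\Psi_j=\psi_j(\mathbf F_j)$. Note that $\mathbf F_ja_i=x_i$ for $i\le j$, and that
$$
y_j:=\mathbf F_{j-1}a_j=x_j+\sqrt{s_j}\,z_j,\qquad s_j=\theta\,\operatorname{dist}\big(a_j,\operatorname{span}(a_1,\dots,a_{j-1})\big)^2 .
$$
Let $s_j'$ be the smallest grid point that is at least $s_j$. When $s_j\ge s_*$,
$$
\varphi_{s_j}\le\sqrt e\,\varphi_{s_j'}. \tag{13}
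$$

The following three properties hold for all $1\le j\le k$, outside a set of negligible mass.

**Property 1: $s_j\ge s_*$ and $p(x_j)\ge e^{-k}g(x_j)\varphi_1(x_j)$.**

The first claim is Lemma 4.4 with $U=\operatorname{span}(a_1,\dots,a_{j-1})$. The second fails on a set of mass at most
$$
e^{-k}\sum_{\pi,\ell}\int gh\varphi_1\le(2J+1)e^{-k}.
$$

**Property 2: $p(x_j)/\mathsf N_{s_j'}p(y_j)\le e^{2k}\,\Psi_j/\Psi_{j-1}$.**

By Markov's inequality and a union bound, it suffices to show for each $s'\in\mathcal G$ that
$$
\int\frac{p(x_j)}{\mathsf N_{s'}p(y_j)}\,\frac{\Psi_{j-1}}{\Psi_j}\,\mathbf 1\{s_j\ge s_*,\ s_j'=s'\}\,d\mathbb Q\le e^j. \tag{14}
$$
Integrate out $a_{j+1},\dots,a_k$. The remaining density is at most
$$
e^{(\ell+1)(j-1)}\psi(\mathbf F)\prod_{i\le j}h'(x_i).
$$
Fix $\pi,\ell$, and fix $a_1,\dots,a_j$ satisfying the indicator in (14). Set the factor $e^{(\ell+1)(j-1)}$ aside.

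The integrand now depends only on $\mathbf F_j$ and $z_j$. Under $\psi\,d\mathbf F$ and the noise, $\mathbf F_j$ has density $\psi_j$, which cancels $\Psi_j$. The integral is therefore at most
$$
\int\mathbb E_{z_j}\Big[\psi_{j-1}(\mathbf F_{j-1})\,\frac{(ph')(x_j)}{\mathsf N_{s'}p(y_j)}\prod_{i<j}h'(x_i)\Big]\,d\mathbf F_j .
$$
Translate the variable of integration to $\mathbf F_{j-1}$. Only $x_j=y_j-\sqrt{s_j}z_j$ then depends on $z_j$. By (13), the average of the fraction over $z_j$ is at most $\sqrt e\,\chi(y_j)$, where
$$
\chi=\mathsf N_{s'}(ph')/\mathsf N_{s'}p .
$$
Expand $\psi_{j-1}$ as a convolution and use (13) once more. This gives the bound
$$
e\int\psi(\mathbf F)\,(\mathsf N_{s'}\chi)(\mathbf Fa_j)\prod_{i<j}h'(\mathbf Fa_i)\,d\mathbf F .
$$

Now integrate over all $a_1,\dots,a_j$, dropping the indicator. The product becomes $H^{j-1}\le e^{-\ell(j-1)}$. The remaining integral is
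$$
\int p\,\mathsf N_{s'}\chi=\int\chi\,\mathsf N_{s'}p=\int ph' .
$$
Restoring the factor set aside gives $e^j\int ph'$. Summing over $\pi,\ell$ and using (12) proves (14).

**Property 3: $\Psi_k/\Psi_0\le e^{3J+Ck\theta d}$ and $\varphi_{1+s_j'}(y_j)\le e^{C\theta d}\varphi_1(x_j)$.**

Since $H\le1$, the density of $(\pi,\ell,\mathbf F_0)$ is at most $\psi_0$. There are at most $e^{2J}$ pairs $(\pi,\ell)$. Hence $\Psi_0\ge e^{-3J}\gamma_0(\mathbf F_0)$ outside a set of mass $e^{-J}$. Also $\Psi_k\le\gamma_k(\mathbf F_k)$, and
$$
\frac{\gamma_k(\mathbf F_k)}{\gamma_0(\mathbf F_0)}=\prod_{j\le k}\frac{\varphi_1(\mathbf Fe_j)}{\varphi_{1+\theta}(\mathbf Fe_j+\sqrt\theta z_j)} .
$$
For $\|v\|\le3\sqrt d$, $\|z\|\le2\sqrt d$ and $0\le\beta,\beta'\le2\theta$, expanding the Gaussian densities gives
$$
\Big|\ln\frac{\varphi_1(v)}{\varphi_{1+\beta'}(v+\sqrt\beta z)}\Big|\le C\theta d+\sqrt{2\theta}\,|\langle v,z\rangle| .
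$$
If $z$ is independent of $v$, the last term exceeds $\theta d$ with probability at most $2e^{-\theta d/36}$. Taking $v=\mathbf Fe_j$ and $v=x_j$, with $z=z_j$, proves both claims.

**Combining the properties.** By (12) and Properties 1–3,
$$
\prod_{j=1}^k\frac{g(x_j)}{\bar g_{s_j'}(y_j)}\le e^{3k^2+Ck\theta d}\,\frac{\Psi_k}{\Psi_0}\le e^{3k^2+3J+2Ck\theta d}\le e^{ku}.
$$
The last step uses $J\le k^2$, $k=o(\theta d)$ and the choice of $C_1$. Consequently, for some $j$,
$$
s_j\ge s_*\qquad\text{and}\qquad\bar g_{s_j'}(x_j+\sqrt{s_j}\,z_j)\ge e^{-u}g(x_j).
$$
But $(x_j,\pi)$ is bad, and $z_j$ is independent of $(\pi,\mathbf F,a_1,\dots,a_k)$. By (11) and (13), this last event has mass at most $k\sqrt e\,e^{-2w}$. The total mass of $\mathbb Q$ is therefore negligible. ∎
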